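# When Does GEORCE Converge Quadratically? Exact Rates and a Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm *GEORCE* of Rygaard and Hauberg computes geodesics in a chart from first derivatives of the metric, and is reported to converge quadratically as the grid is refined. We determine the metrics for which this is true. The linear convergence factor of GEORCE has an explicit limit, which for short geodesics measures the failure of the metric to be dually flat. In dimension at least two, the limit vanishes for all geodesics in exactly two cases: Minkowski norms, and Fisher–Rao metrics of independent Poisson and unit-variance Gaussian variables in natural parameters. For Riemannian metrics we also prove a sharp lower bound by sectional curvature that holds in every chart, and we determine when a chart can outperform normal coordinates by a full order.

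## 1 Introduction

Statistics on manifolds requires geodesics between many pairs of points, and these rarely have a closed form. In a chart with domain $U\subseteq\mathbb R^d$ and metric matrix $G$, they are computed by minimizing a discretization of the energy
$$\mathcal E(\gamma)=\frac12\int_0^1\dot\gamma^\top G(\gamma)\dot\gamma\,ds .$$
GEORCE [1] does this on a grid with $T$ steps by repeatedly freezing the metric and solving a quadratic control problem. It uses no second derivatives of $G$, yet it is stated to converge quadratically in the limit $T\to\infty$.

We will see that this cannot hold in general. Euclidean space, where one step suffices, shows that it does hold sometimes. This raises a geometric question: *for which metrics and charts is GEORCE asymptotically quadratic, and what does its rate measure otherwise?*

**In this paper**, we show that the linear convergence factor at a geodesic $\gamma$ is $\rho(\gamma)+O(1/T)$ for an explicit number $\rho(\gamma)$. For geodesics of small length $\ell$, every metric in a chart of dimension $d\ge2$ falls into one of three classes.

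| Metric in the chart | Worst-case order of $\rho$ |
|---|---|
| Not dually flat | $\ell$ |
| Dually flat, but not in the last class | $\ell^2$ |
| Minkowski norm or Poisson–Gaussian metric | $0$, for every length |

The classification covers all smooth Finsler metrics, where it rests on a rigidity theorem that appears to be new (Theorem 9). We also quantify what a change of chart can achieve on a Riemannian manifold (Theorems 7 and 8).

## 2 Background and related work

**A metric in a chart** will be described by its Lagrangian $L(x,v)=\frac12v^\top G(x)v$. We write
$$G=L_{vv},\qquad B_{jk}=\frac{\partial^2L}{\partial v^j\partial x^k},\qquad W=L_{xx},$$
and $\partial^x_c$, $\partial^v_c$ for the derivatives with respect to $x$ and $v$ in a direction $c$. Homogeneity in $v$ gives
$$Gv=L_v,\qquad B^\top v=2L_x,\qquad (\partial^v_cG)v=0. \tag{1}$$

**GEORCE** acts on points $a=x_0,\dots,x_T=b$ with increments $u_t=x_{t+1}-x_t$. It fixes $G_t=G(x_t)$ and $\nu_t=2L_x(x_t,u_t)$ and solves
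$$2G_t\tilde u_t+\mu_t=0,\qquad \nu_t+\mu_t=\mu_{t-1},\qquad \sum_t\tilde u_t=b-a. \tag{2}$$
We denote the curve with increments $\tilde u_t$ by $\Phi_T(x)$. The next iterate is $x+\alpha(\Phi_T(x)-x)$, where $\alpha=1$ is the full step.

**A dually flat metric** is one for which $B=B^\top$ in the given chart. For Riemannian metrics this says that locally $G=\nabla^2\phi$ [3]. For Finsler metrics it is equivalent to Shen's condition $Bv=2L_x$ [6], by (1) and differentiation in $v$.

The $x$-derivative of the Christoffel symbols of a Hessian metric is Shima's *Hessian curvature* [3]. Furuhata and Kurose classified the Hessian manifolds on which it vanishes [4]. Amari and Armstrong showed that a generic metric in dimension at least three is not Hessian in any chart [5].

**Limitations of the existing analysis.** Theorem 11 of [1] assumes that the inverse of the Karush–Kuhn–Tucker matrix of a step is bounded in the maximum norm, uniformly in $T$. No metric satisfies this assumption. The matrix has $T-1$ block rows of the form $\mu_t-\mu_{t-1}$. Placing the same coordinate vector on the right-hand side of each forces $\max_t|\mu_t|_\infty\ge(T-1)/2$. The theorem therefore leaves the rate undetermined.

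The method has since been extended to Fréchet means [2], and Cunningham observed that it performs better in learned normal coordinates [7]. We know of no earlier computation of its rate. Our starting point is the quadratic subproblem of [1, Lemma 7], read as a Sobolev gradient step in the sense of [8].

## 3 The rate of GEORCE

We first compute the limiting rate and then study its dependence on the metric. We use the following conventions.

- The domain $U$ is open and connected, and the metric is smooth.
- Geodesics are nonconstant curves $\gamma:[0,1]\to U$.
- Discrete curves are identified with *polygons*, that is, curves that are affine on each cell $[t/T,(t+1)/T]$.
- $\mathcal X$ is the space of Lipschitz maps $h:[0,1]\to\mathbb R^d$ vanishing at both ends, with norm $\|h\|=\|\dot h\|_\infty$.

### 3.1 Derivation of the rate

Along a geodesic $\gamma$, define quadratic forms on $\mathcal X$ by
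$$A(h)=\int_0^1\dot h^\top G\dot h\,ds,\qquad H(h)=A(h)+\int_0^1\big(2\dot h^\top Bh+h^\top Wh\big)\,ds .$$
The form $H$ is the second variation of the energy. It is nondegenerate exactly when the end points are not conjugate [9]. Unlike $H$, the form $A$ depends on the chart, although affine changes of coordinates preserve it. We set
$$\rho(\gamma)=\sup_{h\ne0}\left|1-\frac{H(h)}{A(h)}\right|. \tag{3}$$

To compare different grids, let $P_Tx(s)=x(t/T)$ and $J_Tf(s)=\int_0^{(t+1)/T}f$ for $s\in[t/T,(t+1)/T)$. Let $P_\infty x=x$ and $J_\infty f(s)=\int_0^sf$. Eliminating $\mu$ from (2) shows that $y=\Phi_T(x)$ is determined by
$$G\dot y=q+J_TL_x,\qquad y(0)=a,\quad y(1)=b. \tag{4}$$
Here $G$ and $L_x$ are evaluated at $(P_Tx,\dot x)$, and the boundary conditions determine $q\in\mathbb R^d$. We use (4) to define $\Phi_T$ near $\gamma$ in $\gamma+\mathcal X$, including for $T=\infty$. Similarly, $E_T(x)=\int L(P_Tx,\dot x)\,ds$ extends the discrete energy of [1], up to a constant factor.

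**Lemma 1.** *Let $\gamma$ be a geodesic with nonconjugate end points. There are $\epsilon,C>0$ such that, for large $T$, the map $\Phi_T$ has a unique fixed point $x_T^*$ in the ball $\|x-\gamma\|<\epsilon$. This point is a polygon and a critical point of $E_T$. Moreover $\|D^2\Phi_T\|\le C$ on the ball, and*
$$\|x_T^*-\gamma\|+\|D\Phi_T(x_T^*)-D\Phi_\infty(\gamma)\|\le C/T .$$

*Proof.* For $g\in\mathcal X$, summation or integration by parts gives $\int\dot g^\top J_Tf=-\int(P_Tg)^\top f$. By (1), equation (4) is therefore equivalent to
$$\int\dot g^\top G(\dot y-\dot x)\,ds=-DE_T(x)g\qquad\text{for all }g\in\mathcal X.$$
Thus fixed points are critical points. At a fixed point, let $H_T=D^2E_T$ and $A_T(h,g)=\int\dot g^\top G\dot h$. Differentiation gives
$$A_T(D\Phi_Th,g)=A_T(h,g)-H_T(h,g). \tag{5}$$

For $k=D\Phi_\infty(\gamma)h$ this reads
$$G\dot k=\text{const}-Bh+J_\infty(Wh+B^\top\dot h).$$
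Hence $\dot k$ has Lipschitz norm $O(\|h\|)$, and $D\Phi_\infty(\gamma)$ is compact by the Arzelà–Ascoli theorem. By (5) and the nondegeneracy of $H$, the operator $I-D\Phi_\infty(\gamma)$ is injective. By compactness it is invertible.

Now regard $P:W^{1,\infty}\to L^\infty$ and $J:L^\infty\to L^\infty$ as parameters in (4). The solution $y$ is built from bounded linear operations, matrix inversion and pointwise smooth functions. It is therefore smooth in $(x,P,J)$ near $(\gamma,P_\infty,J_\infty)$. Both $P_T-P_\infty$ and $J_T-J_\infty$ have operator norm at most $1/T$, so the implicit function theorem gives $x_T^*$ and the estimates.

Finally, (4) shows that $L_v(P_Tx_T^*,\dot x_T^*)$ is constant on each cell. Since $L_v(x,\cdot)$ is injective, $x_T^*$ is a polygon. ∎

Let $\rho_T$ be the spectral radius of $D\Phi_T(x_T^*)$ on polygons. When $\rho_T<1$, it is the worst-case root-convergence factor of the full-step iteration [10, Section 10.1].

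We call GEORCE *asymptotically quadratic at $\gamma$* if there are norms $\|\cdot\|_T$, constants $C_T$ and numbers $\delta_T\to0$ such that
$$\|\Phi_T(x_T^*+h)-x_T^*\|_T\le\delta_T\|h\|_T+C_T\|h\|_T^2 \tag{6}$$
for all sufficiently small polygons $h\in\mathcal X$. This is the estimate in the proof of [1, Theorem 11], with any choice of norms allowed.

**Theorem 2.** *Let $\gamma$ have nonconjugate end points. Then $\rho_T=\rho(\gamma)+O(1/T)$, and GEORCE is asymptotically quadratic at $\gamma$ if and only if $\rho(\gamma)=0$. In that case (6) holds in the norm of $\mathcal X$ with $\delta_T=O(1/T)$, and with a constant and a neighborhood independent of $T$.*

*Proof.* By (5), $\rho_T$ is the maximum of $|H_T(h)-A_T(h)|/A_T(h)$ over polygons, where
$$H_T(h)-A_T(h)=\int\big(2\dot h^\top BP_Th+(P_Th)^\top WP_Th\big)\,ds.$$
All coefficients are constant on cells. Replacing any $h\in\mathcal X$ by its interpolating polygon therefore preserves this expression and does not increase $A_T(h)$. So $\rho_T$ is also the supremum over $\mathcal X$.

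By Lemma 1 and $\|P_Th-h\|_{L^2}\le\|\dot h\|_{L^2}/T$,
$$|A_T(h)-A(h)|+|H_T(h)-H(h)|\le \frac CT A(h). \tag{7}$$
This proves the first claim.

Estimate (6) implies $\rho_T\le\delta_T$, and hence $\rho(\gamma)=0$. Conversely, if $\rho(\gamma)=0$, then $D\Phi_\infty(\gamma)=0$ by (5). Lemma 1 and Taylor's formula then give (6). ∎

**Line search.** A better step size does not remove the linear term. With $x=x_T^*+h$ a polygon, define the worst-case reduction in one optimally scaled step by
$$\sigma_T=\limsup_{h\to0}\ \min_{\alpha\in\mathbb R}\frac{\|x+\alpha(\Phi_T(x)-x)-x_T^*\|_{A_T}}{\|h\|_{A_T}} .$$

**Proposition 3.** *If $H$ is positive definite, then $\lim_{T\to\infty}\sigma_T\ge\rho(\gamma)/(2+\rho(\gamma))$.*

*Proof.* Let $\lambda^-$ and $\lambda^+$ be the infimum and supremum of $H/A$. The form $H-A$ is compact on $H_0^1$, so $0<\lambda^-\le1\le\lambda^+$. By (7) and interpolation, the extreme eigenvalues $\lambda_T^\pm$ of $A_T^{-1}H_T$ on polygons converge to $\lambda^\pm$.

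By (5), $\sigma_T$ is the largest sine of the $A_T$-angle between $h$ and $A_T^{-1}H_Th$. The Kantorovich inequality and its equality case give $\sigma_T=(\lambda_T^+-\lambda_T^-)/(\lambda_T^++\lambda_T^-)$. Finally, $\lambda^+-\lambda^-\ge\rho$ and $\lambda^++\lambda^-\le2+\rho$. ∎

### 3.2 Convergence results

**Short geodesics.** Put
$$\Omega=B-B^\top,\qquad K=\tfrac12\tfrac{d}{ds}(B+B^\top)-W,$$
where the derivative is taken along geodesics. These are functions of $(x,v)$, homogeneous in $v$ of degrees one and two. Integration by parts gives
$$H(h)-A(h)=\int_0^1\big(\dot h^\top\Omega h-h^\top Kh\big)\,ds. \tag{8}$$

**Lemma 4.** *Suppose that the metric is dually flat, and let $S=G^{-1}L_x$. Then geodesics solve $\ddot x=-S(x,\dot x)$, and*
$$K=W-\partial^x_SG=G\,\frac{\partial S}{\partial x}.$$

*Proof.* Since $B=B^\top$, every tensor of mixed partial derivatives of $L$ is totally symmetric. Together with homogeneity, this gives
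$$\partial^v_cB=\partial^x_cG,\qquad \partial^v_cW=\partial^x_cB,\qquad \partial^x_vB=2W. \tag{9}$$
The Euler–Lagrange equation $G\ddot x+B\dot x=L_x$ becomes $\ddot x=-S$ by (1). Hence $\frac d{ds}B=2W-\partial_S^xG$, which gives the first formula. Differentiating $GS=L_x$ in $x$ gives the second. ∎

For a unit vector $v$ at $x$, let $\rho(x,v,\ell)$ be the value of (3) at the geodesic $s\mapsto\mathrm{Exp}_x(s\ell v)$. We write $\|\cdot\|_G$ for the operator norm of a bilinear form with respect to $G$.

**Proposition 5.** *As $\ell\to0$,*
$$\rho(x,v,\ell)=\frac{\ell}{2\pi}\|\Omega(x,v)\|_G+O(\ell^2).$$
*If the metric is dually flat, then*
$$\rho(x,v,\ell)=\frac{\ell^2}{\pi^2}\|K(x,v)\|_G+O(\ell^3).$$

*Proof.* Choose linear coordinates in which $G=I$ at $(x,v)$. Along the geodesic, the coefficients in $A$ and (8) are $I+O(\ell)$, $\ell\Omega(x,v)+O(\ell^2)$ and $\ell^2K(x,v)+O(\ell^3)$. It therefore suffices to treat constant coefficients.

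Subtracting the mean of $h$ does not change $\int\dot h^\top\Omega h$. Wirtinger's inequality for periodic functions bounds its absolute value by $\frac{\|\Omega\|}{2\pi}\int|\dot h|^2$. For orthonormal $e_1,e_2$, the loop
$$h=(\cos2\pi s-1)e_1+(\sin2\pi s)e_2\quad\text{has}\quad \dot h^\top\Omega h=-2\pi(1-\cos2\pi s)\,e_1^\top\Omega e_2, \tag{10}$$
so the bound is attained.

Similarly, $|\int h^\top Kh|\le\pi^{-2}\|K\|\int|\dot h|^2$. Equality holds for $h=(\sin\pi s)w$ with $w$ an extremal eigenvector of $K$. ∎

**Quadratic convergence.** The metric in (c) below is the Hessian of $\sum_{i\le k}e^{x_i}+\frac12\sum_{i>k}x_i^2$. It is thus the Fisher–Rao metric of $k$ Poisson and $d-k$ unit-variance Gaussian variables, all independent, in natural parameters.

**Theorem 6.** *For a Riemannian metric on $U$, the following are equivalent.*

*(a) GEORCE is asymptotically quadratic at every geodesic with nonconjugate end points.*

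*(b) $\rho(x,v,\ell)=o(\ell^2)$ for every $x$ and every unit vector $v$.*

*(c) After an affine change of coordinates, $G=\operatorname{diag}(e^{x_1},\dots,e^{x_k},1,\dots,1)$ for some $0\le k\le d$.*

*Proof.* Theorem 2 shows that (a) implies (b). Under (c) we have $\Omega=0$ and $S=\frac12(v_1^2,\dots,v_k^2,0,\dots,0)$. Hence $K=0$, so $H=A$ and (a) follows.

Assume (b). By Proposition 5 and Lemma 4, the metric is dually flat and $S=\Gamma(v,v)$ is independent of $x$, where $\Gamma$ denotes the Christoffel symbols. Thus the Hessian curvature vanishes. Such metrics are known [3, 4], and we include the short argument.

We have $\partial^x_cG=GM_c$ with constant matrices $M_c=2\Gamma(c,\cdot)$. They are $G$-self-adjoint, and they commute because $GM_eM_c=\partial_e^x\partial_c^xG$. Choose affine coordinates with $0\in U$, $G(0)=I$ and all $M_c$ diagonal. The symmetry $M_ce=M_ec$ forces $M_c=\operatorname{diag}(\theta_ic_i)$ for constants $\theta_i$. Hence $G=\operatorname{diag}(e^{\theta_ix_i})$, and scaling and translating the coordinates gives (c). ∎

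**Curvature.** These metrics are all flat. The next result measures the cost of sectional curvature $\kappa$ in an arbitrary chart.

**Theorem 7.** *For every Riemannian metric in every chart of dimension $d\ge 2$,*
$$\sup_{x\in U,\ |v|_G=1}\ \liminf_{\ell\to0}\frac{\rho(x,v,\ell)}{\ell^2}\ \ge\ \frac1{\pi^2}\sup_U|\kappa| .$$
*The constant $1/\pi^2$ is optimal.*

*Proof.* The left side is infinite unless the metric is dually flat, so assume $G=\nabla^2\phi$ locally. By Lemma 4,
$$K(v;h):=h^\top K(x,v)h=\tfrac12\phi^{(4)}(v,v,h,h)-2\langle\Gamma(v,v),\Gamma(h,h)\rangle .$$
Let $e_1,e_2$ be orthonormal and put $\Gamma_{ij}=\Gamma(e_i,e_j)$. The curvature of their plane is $\kappa=|\Gamma_{12}|^2-\langle\Gamma_{11},\Gamma_{22}\rangle$ [3].

Let $(e,e^\perp)$ be the rotation of $(e_1,e_2)$ by an angle $\theta$. The averages over $\theta$ of $\phi^{(4)}(e,e,e,e)$ and $\phi^{(4)}(e,e,e^\perp,e^\perp)$ are $\frac38$ and $\frac18$ times $\phi_{1111}+2\phi_{1122}+\phi_{2222}$. With $m=\frac12(\Gamma_{11}+\Gamma_{22})$ and $n=\frac12(\Gamma_{11}-\Gamma_{22})$, the vectors $\Gamma(e,e)$ and $\Gamma(e^\perp,e^\perp)$ are $m\pm(n\cos2\theta+\Gamma_{12}\sin2\theta)$. Therefore
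$$\frac1{2\pi}\int_0^{2\pi}\big(K(e;e)-3K(e;e^\perp)\big)\,d\theta=-4\big(|n|^2+|\Gamma_{12}|^2-|m|^2\big)=-4\kappa .$$
So $\|K(x,v)\|_G\ge|\kappa|$ for some unit vector $v$, and Proposition 5 applies.

For optimality, identify $\mathbb R^2$ with $\mathbb C$ and take $\phi(z)=\frac12|z|^2+\frac13\operatorname{Re}z^3$. At the origin $\Gamma(v,h)=\overline{vh}$, so $\kappa=2$ and $\|K(0,v)\|_G=2$ for all unit $v$. The ratio of the two sides tends to one as $U$ shrinks to the origin. ∎

**Adapted charts.** More is possible when a chart only has to serve some geodesics. For logarithmic maps, only those leaving one base point matter. We use the convention $R(u,w)=\nabla^2_{u,w}-\nabla^2_{w,u}$. For a symmetric trilinear form $Q$, define operators $Q_u$ by $\langle Q_uw,z\rangle=Q(u,w,z)$.

**Theorem 8.** *Let $\mathcal M$ be a Riemannian manifold.*

*(i) An embedded geodesic segment has a chart around it with $\rho(\gamma)=0$ if and only if it has no conjugate points.*

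*(ii) In normal coordinates at $a$,*
$$\rho(a,v,\ell)=\frac{2\ell^2}{3\pi^2}\|R(\cdot,v)v\|+O(\ell^3).$$

*(iii) There is a chart at $a$ with $\rho(a,v,\ell)=o(\ell^2)$ for all unit $v$ if and only if some symmetric trilinear form $Q$ on $T_a\mathcal M$ satisfies*
$$R(u,w)=[Q_u,Q_w]\qquad\text{for all }u,w. \tag{11}$$
*The chart can then be chosen with $\rho(a,v,\ell)=O(\ell^3)$.*

The proof is in Appendix A.1. Equation (11) is the curvature identity of Hessian metrics with the sign reversed. The tensors $[Q_u,Q_w]$ exhaust the algebraic curvature tensors for $d=3$ and form a set of positive codimension for $d\ge4$ [5, Section 3]. For $d=2$, one solves (11) with $Q_{111}=1+\kappa$, $Q_{122}=1$ and $Q_{112}=Q_{222}=0$.

At a point of nonzero curvature, normal coordinates can therefore always be beaten by a full order when $d\le3$. When $d\ge4$ this is generically impossible.

## 4 Extension to Finslerian geometry

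Let $F(x,v)$ be positive and smooth for $v\ne0$, and positively homogeneous of degree one in $v$. Put $L=F^2/2$ and assume that $G=L_{vv}$ is positive definite. We do not assume reversibility.

The Finslerian step in [1] uses $G_t=G(x_t,u_t)$ and an additional term $\zeta_t=\nabla_y\big(u_t^\top G(x_t,y)u_t\big)|_{y=u_t}$. This term vanishes by (1), so the step is still (2). The proofs of Lemma 1 through Proposition 5 use only homogeneity, strict convexity in $v$, and smoothness near $(\gamma,\dot\gamma)$. They apply unchanged.

The classification needs a new argument, because $S$ is no longer quadratic in $v$. For a Minkowski norm $F_0$, the function
$$F^2=e^{x_1}v_1^2+F_0(v_2,\dots,v_d)^2$$
satisfies $\Omega=K=0$ wherever it is smooth. Thus there are many solutions on cones of directions. Smoothness in *all* directions rules out such mixtures.

**Theorem 9.** *For a Finsler metric on $U\subseteq\mathbb R^d$ with $d\ge2$, the following are equivalent.*

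*(a) GEORCE is asymptotically quadratic at every geodesic with nonconjugate end points.*

*(b) $\rho(x,v,\ell)=o(\ell^2)$ for every $x$ and every unit vector $v$.*

*(c) $F$ is dually flat and $S=G^{-1}L_x$ is independent of $x$.*

*(d) Either $F$ is independent of $x$, or $F$ is one of the Riemannian metrics in Theorem 6(c).*

Theorem 2 gives (a)⇒(b), and Proposition 5 with Lemma 4 gives (b)⇒(c). In both cases of (d) we have $H=A$, which gives (a). The rigidity statement (c)⇒(d) is proved in Appendix A.2.

The assumption $d\ge2$ is necessary. On the line, take $F^2=e^xv^2$ for $v>0$ and $F^2=v^2$ for $v<0$.

## 5 Examples

**Spheres.** The stereographic chart used in [1] has $G=4(1+|x|^2)^{-2}I$. If $\theta$ is the angle between $x$ and the unit vector $v$, then $\|\Omega\|_G=2|x|\sin\theta$. Hence
$$\rho(x,v,\ell)=\frac{\ell\,|x|\sin\theta}{\pi}+O(\ell^2).$$

**Gaussian covariances.** Consider positive definite $n\times n$ matrices with the metric $\operatorname{tr}(X^{-1}VX^{-1}V)$, using the matrix entries as coordinates. Let $e^{\lambda_1},\dots,e^{\lambda_n}$ be the eigenvalues of $a^{-1}b$. Congruences are linear isometries, so we may take the geodesic to be $X(s)=\operatorname{diag}(e^{s\lambda_i})$.

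Write $h=X^{1/2}fX^{1/2}$. Lemma 4 with $\phi=-\log\det$ gives
$$A(h)=\sum_{i,j}\int\Big(\dot f_{ij}^2+\tfrac14(\lambda_i+\lambda_j)^2f_{ij}^2\Big),\qquad A(h)-H(h)=\sum_{i,j}\lambda_i\lambda_j\int f_{ij}^2 .$$
For geodesics of any length, it follows that
$$\rho(\gamma)=\max_{i,j}\frac{4|\lambda_i\lambda_j|}{4\pi^2+(\lambda_i+\lambda_j)^2}.$$
For $n=1$ this is $\ell^2/(\pi^2+\ell^2)$, which tends to one although the manifold is isometric to a line. For $n=2$ and $\lambda_1=-\lambda_2>\pi$, the full step is unstable on all sufficiently fine grids.

## 6 Conclusion

Under grid refinement, GEORCE has a limiting linear rate. This rate is small for short geodesics, and smaller by an order in dually flat charts, which is consistent with the fast convergence observed in [1]. In dimension at least two, it vanishes identically only for Minkowski norms and Poisson–Gaussian metrics.

**Limitations:** The analysis is local around a nondegenerate geodesic and does not bound the number of iterations needed to approach it. The charts in Theorem 8 require curvature information, and we have not tested whether constructing them saves computation.

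## Appendix A Proofs and derivations

### A.1 Proof of Theorem 8

We use Jacobi's classical transformation of the second variation, as in the index lemma [9, Chapter 10]. Along a unit-speed geodesic, let $Y(\sigma)$ be the matrix of the coordinate vector fields in a parallel orthonormal frame. Let $\mathcal R$ be the matrix of $R(\cdot,\gamma')\gamma'$, and put
$$\omega=Y^\top Y'-Y'^\top Y,\qquad N=Y^\top(Y''+\mathcal RY).$$
Then $\omega'=N-N^\top$. Insert $Yh$ into the index form and subtract the derivative of $h^\top Y^\top Y'h$ from the integrand. Rescaling a segment of length $\ell$ to $[0,1]$ gives
$$H(h)-A(h)=\int_0^1\big(\ell\,\dot h^\top\omega(\ell s)h-\ell^2h^\top N(\ell s)h\big)\,ds. \tag{12}$$

**(i)** If $\rho=0$, then $H=A$ is positive definite, so there are no conjugate points.

Conversely, extend the segment slightly backwards without creating conjugate points. Take a basis $X_2,\dots,X_d$ of the normal Jacobi fields vanishing at the new initial point. The map $(\sigma,y)\mapsto\mathrm{Exp}_{\gamma(\sigma)}\sum_i y_iX_i(\sigma)$ defines a chart around the original segment. Its coordinate fields along $\gamma$ are $\gamma',X_2,\dots,X_d$, so $N=0$. Hence $\omega$ is constant, and it vanishes at the new initial point. Now (12) gives $\rho=0$.

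**(ii)** In normal coordinates, $\sigma Y(\sigma)$ is the matrix Jacobi field with initial data $(0,I)$. Thus $\omega=0$ and $Y=I-\sigma^2\mathcal R(0)/6+O(\sigma^3)$, so $N(0)=\frac23\mathcal R(0)$. We conclude as in Proposition 5.

**(iii)** We begin with an identity. Suppose that vector fields $X_1,X_2$ satisfy, at $a$ and for all $u$,
$$\nabla_uX_i=Q_uX_i,\qquad \nabla^2_{u,u}X_i=-R(X_i,u)u, \tag{13}$$
with $Q$ totally symmetric. Then $\nabla^2_{u,w}X_i=R(u,X_i)w$ at $a$. Indeed, both sides agree for $u=w$, and their antisymmetric parts agree by the first Bianchi identity. Differentiating $[X_1,X_2]=\nabla_{X_1}X_2-\nabla_{X_2}X_1$ and using that identity again gives, at $a$,
$$[X_1,X_2]=0,\qquad \nabla_u[X_1,X_2]=\big(R(X_1,X_2)-[Q_{X_1},Q_{X_2}]\big)u. \tag{14}$$

Suppose a chart has $\rho(a,v,\ell)=o(\ell^2)$ for all unit $v$. The term of order $\ell$ in (12), tested with (10), gives $\omega(0)=0$. The term of order $\ell^2$ then gives
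$$\int_0^1\big(s\,\dot h^\top\omega'(0)h-h^\top N(0)h\big)\,ds=0\qquad\text{for all }h\in\mathcal X.$$
Taking $h$ parallel to a fixed vector shows that $N(0)$ is antisymmetric. Taking the loops (10) then shows that $\omega'(0)=0$, so $N(0)=0$.

Define $Q_u\partial_i=\nabla_u\partial_i$ at $a$. This tensor is totally symmetric, because the connection is torsion-free and $\omega(0)=0$. Since $N(0)=0$, the coordinate fields satisfy (13). They commute, so (14) gives (11).

Conversely, assume (11) and choose an orthonormal basis $e_i$ at $a$. Let $X_i(\mathrm{Exp}_aw)$ be the value at time one of the Jacobi field along $s\mapsto\mathrm{Exp}_a(sw)$ with initial data $(e_i,Q_we_i)$. This defines a smooth frame near $a$ that consists of Jacobi fields along every geodesic from $a$. It satisfies (13), and for this frame $N=0$ and $\omega=0$.

By (14), $[X_i,X_j]=O(|w|^2)$, so the dual coframe satisfies $d\vartheta^i=O(|w|^2)$. The quadratic Taylor polynomial of $\vartheta^i$ is therefore closed, and equals $dx^i$ for some function $x^i$. These functions form a chart with $\partial_i=X_i+O(|w|^3)$. In this chart $\omega(\sigma)=O(\sigma^2)$ and $N(\sigma)=O(\sigma)$, so (12) gives $\rho=O(\ell^3)$. ∎

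### A.2 Proof of rigidity for Finsler metrics

Assume condition (c) of Theorem 9. Put $M=\partial S/\partial v$ and $M_c=\partial^v_cM$. These matrices depend only on $v\neq0$, and they satisfy
$$M_ce=M_ec,\qquad M_v=M,\qquad Mv=2S.$$
Let $Z=\partial^x_vW$, which is a symmetric matrix.

**Lemma 10.** *The matrix $M$ is diagonalizable over $\mathbb R$, and*
$$2L_x=M^\top L_v,\qquad 2W=M^\top B=BM,\qquad Z=WM, \tag{15}$$
$$\partial^x_cW=WM_c,\qquad \partial^v_cZ=3WM_c,\qquad W[M_c,M_e]=0,\qquad Z\,\partial^v_eM_c=0. \tag{16}$$
*The space $\mathcal N(v)=\ker W(x,v)$ is independent of $x$ and invariant under every $M_c$. It equals $\ker Z$, contains $\ker M$, and is annihilated by $L_x$.*

*Proof.* Differentiating $L_x=GS$ in $v$ gives $B=\partial^v_SG+GM$. Hence $GM$ is symmetric, and $M$ is diagonalizable. It follows that $2L_x=GMv=M^\top L_v$. Differentiating in $x$ gives $2W=M^\top B$, and transposing gives $2W=BM$. Applying $\partial^x_v$ and using (9) gives $Z=WM$.

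We now compute $\partial^v_cZ$ in two ways, using (9). The definition of $Z$ gives
$$\partial^v_cZ=\partial^x_cW+\partial^x_c\partial^x_vB=3\partial^x_cW,$$
whereas $Z=WM$ gives
$$\partial^v_cZ=(\partial^x_cB)M+WM_c=2\partial^x_cW+WM_c.$$
This proves the first two identities in (16). The third follows from $WM_cM_e=\partial^x_c\partial^x_eW$. For the last, apply $\partial^v_e$ to $\partial^x_cZ=ZM_c$, which gives
$$3WM_cM_e=3WM_eM_c+Z\,\partial^v_eM_c.$$

Since $\partial_c^xW$ is symmetric, $\partial^x_cW=WM_c=M_c^\top W$. Thus $\ker W$ is $M_c$-invariant. Also, for fixed $w$, the vector $Ww$ solves a linear differential equation along every path in $U$, so $\ker W$ is independent of $x$.

The symmetric matrices $2W=BM$ and $2Z=BM^2$ have the same range, because $M$ is diagonalizable. They therefore have the same kernel, which contains $\ker M$.

Finally, $\mathcal N$ is spanned by eigenvectors $w$ of $M$, say $Mw=\lambda w$. If $\lambda=0$, then $2L_x^\top w=L_v^\top Mw=0$. If $\lambda\ne0$, then $\lambda Bw=2Ww=0$, and so $2L_x^\top w=v^\top Bw=0$. ∎

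Let $k$ be the maximal rank of $W$. If $k=0$, then $L_x=0$ by Lemma 10, and $F$ is independent of $x$. Assume from now on that $k\ge1$, and let $\mathcal O\subseteq\mathbb R^d\setminus\{0\}$ be the open cone of velocities at which the rank is $k$.

**Lemma 11.** *For each component $\mathcal V$ of $\mathcal O$, there are independent linear forms $\xi_1,\dots,\xi_k$ and constants $\beta_i\ne0$ such that $L_x=\Pi_x$ on $U\times\mathcal V$, where*
$$\Pi(x,v)=\frac12\sum_{i=1}^k\beta_i\,e^{\xi_i(x)}\xi_i(v)^2 .$$

*Proof.* The spaces $\mathcal N(v)$ form a smooth bundle over $\mathcal V$. For a local section $w(v)$, differentiating $Zw=0$ gives $Z\,\partial^v_cw=-3WM_cw=0$. Derivatives of sections are thus sections, so $\mathcal N$ is constant on $\mathcal V$.

By (16), the operators $\bar M_c$ induced on $\mathbb R^d/\mathcal N$ commute and do not depend on the point of $\mathcal V$. For $v\in\mathcal V$, the operator $\bar M_v$ is induced by $M(v)$. It is diagonalizable, and it is invertible because $\ker M\subseteq\mathcal N$.

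Since $\mathcal V$ spans $\mathbb R^d$, all the $\bar M_c$ are simultaneously diagonalizable. So the annihilator of $\mathcal N$ has a basis $\xi_i$ with $\xi_i(M_cw)=\eta_i(c)\xi_i(w)$, where the linear forms $\eta_i$ have no zeros on $\mathcal V$. Symmetry in $c$ and $w$ makes $\eta_i$ a multiple of $\xi_i$. After rescaling,
$$\xi_i(M_cw)=\xi_i(c)\xi_i(w),\qquad \xi_i(v)\ne0\ \text{ on }\mathcal V.$$

Expand $W$ in the tensors $\xi_i\otimes\xi_j$. The symmetry of every $WM_c$ makes the off-diagonal coefficients vanish. Integrating $\partial^x_cW=WM_c$ then gives
$$W=\sum_ie^{\xi_i(x)}f_i(v)\,\xi_i\otimes\xi_i .$$
By (1) and (15), $M^\top L_x=Wv$. Since $L_x$ lies in the span of the $\xi_i$, it follows that $L_x=\sum_ie^{\xi_i(x)}f_i(v)\xi_i$.

The functions $e^{\xi_i(x)}$ are linearly independent on $U$. Therefore $B=B^\top$ forces $df_i$ to be proportional to $\xi_i$. As $f_i$ is homogeneous of degree two, $f_i/\xi_i(v)^2$ is constant on $\mathcal V$. These constants are nonzero because $W$ has rank $k$. ∎

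Fix one component and its function $\Pi$.

**Lemma 12.** *The identity $L_x=\Pi_x$ holds for all $x\in U$ and $v\ne0$.*

*Proof.* Call the $2^k$ components of $\{v:\prod_i\xi_i(v)\ne0\}$ *chambers*. Suppose that $L_x=\Pi_x$ on a component $\mathcal V'$ of $\mathcal O$. At any limit point of $\mathcal V'$ inside a chamber, $W=\Pi_{xx}$ has rank $k$, so that point lies in $\mathcal V'$. Hence $\mathcal V'$ contains every chamber that it meets. In particular, the identity holds on at least one chamber.

Suppose that it holds on a chamber, and consider the adjacent chamber across $\xi_j=0$. Since $d\ge2$, their common wall contains a vector $v_0\ne0$ with $\xi_i(v_0)\ne0$ for all $i\ne j$. By smoothness, $L_x-\Pi_x$ and all its derivatives vanish at $v_0$.

Choose $w$ so that $v_s=v_0+sw$ lies in the adjacent chamber for small $s>0$. Then
$$W(x,v_s)=\Pi_{xx}(x,v_s)+O(s^3),$$
while the $k$-th singular value of $\Pi_{xx}(x,v_s)$ is at least a positive multiple of $s^2$. So for small $s>0$, the points $v_s$ lie in a single component $\mathcal V'$ of $\mathcal O$.

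Let $\Pi'$ be the function that Lemma 11 assigns to $\mathcal V'$. Both $\Pi_x$ and $\Pi'_x$ are quadratic forms in $v$, and both have the same second $v$-derivative as $L_x$ at $v_0$. They are therefore equal, and the first paragraph extends the identity to the adjacent chamber. It thus holds on all chambers, and everywhere by continuity. ∎

*Proof of (c)⇒(d).* By Lemma 12, $L=\Pi+L_0(v)$, where $L_0$ is smooth away from zero and positively homogeneous of degree two. Comparing the coefficients of $1$ and $e^{\xi_i(x)}$ in $GS=L_x$ gives
$$(\nabla^2L_0)S=0,\qquad \xi_i(S)=\tfrac12\xi_i(v)^2. \tag{17}$$
It remains to show that $L_0$ is a quadratic form.

Choose linear coordinates $v=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$ with $y_i=\xi_i(v)$. The matrix $(L_0)_{zz}=G_{zz}$ is positive definite, uniformly so by homogeneity. With $p=(L_0)_z$, the map $(y,z)\mapsto(y,p)$ is therefore a positively homogeneous diffeomorphism of $\mathbb R^d\setminus\{0\}$. The partial Legendre transform $\Lambda(y,p)=L_0-p^\top z$ satisfies $\Lambda_y=(L_0)_y$ and $\Lambda_p=-z$.

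By (17), the vector field $S$ on velocity space annihilates $p$ and $\Lambda_y$. In the coordinates $(y,p)$, it equals $\frac12\sum_jy_j^2\,\partial/\partial y_j$. Hence
$$\sum_jy_j^2\Lambda_{y_iy_j}=0\qquad\text{for every }i.$$
Differentiate in $y_l$ and subtract the equation with $i$ and $l$ exchanged. This gives $(y_l-y_i)\Lambda_{y_iy_l}=0$. By continuity the off-diagonal entries of $\Lambda_{yy}$ vanish, and the displayed equation then gives $\Lambda_{yy}=0$.

If $k=d$, homogeneity gives $L_0=\Lambda=0$. Otherwise $\Lambda=y^\top\varphi(p)+\psi(p)$ for $p\ne0$. Evaluating $\Lambda_y$ and $\Lambda-y^\top\Lambda_y$ at a fixed $y\ne0$ shows that $\varphi$ and $\psi$ extend smoothly to $p=0$. They are positively homogeneous of degrees one and two, so they are linear and quadratic, respectively.

Thus $\Lambda$ is a quadratic form. Since $z=-\Lambda_p$, the change of variables is linear, and $L_0=\Lambda+p^\top z$ is a quadratic form as well. Hence $F$ is Riemannian. It has $\Omega=K=0$ by Lemma 4, so Theorem 6 gives (d). ∎
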